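# Non-Informative Priors Via Hellinger Distances Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform distributions on Hellinger nets, and their mixtures and limits, can be written down from the distances within a model, without seeing the densities. We ask how well any prior with this property can do on compact models with packing numbers $D(\varepsilon)\le e^{\omega(\varepsilon)}$, where $\omega$ is nonincreasing. A prior of this kind that does not depend on the sample size can be made consistent in probability on all such models if and only if $\varepsilon^2\omega(\varepsilon)\to0$, and almost surely if and only if $\int_0^1\varepsilon\,\omega(\varepsilon)\,d\varepsilon<\infty$. If $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$ with $0<\alpha<2$, the best worst-case posterior rate is $n^{-(2-\alpha)/4}$, although estimators attain $n^{-1/(2+\alpha)}$. A mixture of uniform distributions on nets reaches all three limits. We then construct a second prior from the eigenvalues of affinity matrices. It has the same worst-case rate, and it attains $n^{-1/(2+\alpha)}$, for every $\alpha>0$, whenever the square roots of the densities have Kolmogorov widths $O(N^{-1/\alpha})$.

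**Keywords and phrases:** Non-informative prior, packing number, Hellinger affinity, posterior consistency, rate of convergence, von Neumann entropy

## 1 Introduction

Ghosal, Ghosh and Ramamoorthi (1997), building on Dembski (1990), proposed three non-informative priors for a model that is compact in the Hellinger metric: the uniform distribution on a net, a weak limit of such distributions, and a mixture of them. They showed that the limit is Jeffreys' prior in regular parametric families. When $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$, they found the mixture to be consistent almost surely for $\alpha<2/3$ and in probability for $\alpha<2$.

Later work on these priors has brought in information about likelihood ratios. Ghosal, Ghosh and van der Vaart (2000) obtain the rate $n^{-1/(2+\alpha)}$ by replacing nets with brackets. Xing (2008) weights the Hellinger distance by a likelihood ratio. Kleijn and Zhao (2019) keep the nets but assume a bound on $\int p^2/q$. The estimators of Le Cam (1973) and Birgé (1983), by contrast, attain this rate under the bound on packing numbers alone.

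The original proposals share a feature that has received little attention. Like Jeffreys' prior, they are determined by the table of Hellinger distances. We call such priors *geometric*, and ask what a geometric prior can guarantee.

Section 3 gives the guarantees for the mixture. Almost sure consistency holds for every $\alpha<2$, and more generally when $\int_0^1\varepsilon\log D(\varepsilon)\,d\varepsilon$ is finite. The posterior risk in squared Hellinger distance is bounded by a multiple of the part of this integral below $n^{-1/2}$, plus a term of order $n^{-1}\log n$. For $\alpha<2$ this gives the rate $n^{-(2-\alpha)/4}$.

Section 4 shows that no geometric prior has better guarantees in terms of packing numbers. For the rate, this holds even if the prior depends on $n$. The proof builds models that have the same distances and very different posteriors. The distances agree exactly when the underlying space is a tree. For other spaces, including Sobolev ellipsoids, they agree within a factor arbitrarily close to one.

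Section 5 shows that exact distances carry useful information that packing numbers miss. We give a geometric prior whose posterior has rate $n^{-1/(2+\alpha)}$ whenever the square roots of the densities have widths $O(N^{-1/\alpha})$. No bracketing or Kullback–Leibler condition is needed, and $\alpha$ is unrestricted. On Gaussian ellipsoids there is a discontinuity: a prior given the exact distances attains the optimal rate, while a prior given them with any positive relative error cannot guarantee it.

Several ingredients are borrowed. Comparing the true law with a mixture over a ball of radius about $n^{-1/2}$ is due to Le Cam (1973); see also Barron (1988) and Birgé (2015). The in-probability upper bounds of Section 3 are consequences of that idea. Lemma 2.1 uses the square root argument of Walker (2004). The sensitivity of likelihood methods to very small density values is well known; see Birgé (2006).

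Section 5 adapts three facts from quantum information theory, proved here in the form needed. They are the monotonicity of relative entropy (Lindblad, 1975), the equalizer property of optimal ensembles (Schumacher and Westmoreland, 2001), and the entropy bound through mean occupation numbers (Yuen and Ozawa, 1993). The entropy of kernel eigenvalues has been studied by Bach (2023) and Friedman and Dieng (2023), and maximizing it is analogous to the construction of Bernardo (1979).

## 2 Preliminaries

A *model* $\mathcal P$ is a family of densities with respect to a $\sigma$-finite measure $\nu$. It is assumed compact under the distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and we use jointly measurable versions of the densities. The affinity is $\rho(p,q)=\int\sqrt{pq}\,d\nu=1-H^2(p,q)/2$. Recall that $H^2$ is convex in each argument, and that $H^2(p^n,q^n)\le nH^2(p,q)$ for $n$-fold products.

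In a metric space, $B(x,\varepsilon)$ is the closed ball. A set is $\varepsilon$-*dispersed* if its points are at least $\varepsilon$ apart, and a maximal such set is an $\varepsilon$-*net*. The largest size of an $\varepsilon$-dispersed subset of $K$ is $D(\varepsilon,K)$. We write $D(\varepsilon)$ for $D(\varepsilon,\mathcal P)$.

A rule for choosing priors is *geometric* if two models with the same index set and the same Hellinger distances receive the same prior on that index set. Arbitrary choices, such as the choice of a net, may depend on the indices and the distances. The basic example is the *net prior*
$$\mu^*=\sum_{k\ge1}2^{-k}\mu_k,$$
where $\mu_k$ is uniform on a $2^{-k}$-net.

Let $X^n=(X_1,\dots,X_n)$ be i.i.d. with density $p_0\in\mathcal P$, and write $P_0,E_0$ for probability and expectation. For a prior $\mu$, put
$$L_n(p)=\prod_{i=1}^n\frac{p(X_i)}{p_0(X_i)},\qquad M_n=\int L_n\,d\mu,\qquad Z_n=\int H^2(p,p_0)\,\mu(dp\mid X^n),$$
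with $Z_n=2$ if $M_n=0$. Consistency at $p_0$ means that $Z_n\to0$, in probability or almost surely. We call $E_0Z_n$ the *posterior risk*, and say that the posterior has rate $r_n$ if this risk is $O(r_n^2)$.

**Lemma 2.1** *For every prior $\mu$ and every $\varepsilon>0$,*
$$E_0Z_n\le8\varepsilon^2+\frac4n\log D(\varepsilon)+\frac2nE_0(-\log M_n).\tag{2.1}$$
*For a fixed prior, $Z_n\to0$ in probability, or almost surely, if $n^{-1}(-\log M_n)_+\to0$ in the same sense.*

PROOF OF LEMMA 2.1. Let $V_n=\int e^{nH^2(p,p_0)/2}L_n(p)\,\mu(dp)$. When $M_n>0$, Jensen's inequality gives
$$nZ_n/2\le\log V_n-\log M_n.\tag{2.2}$$

Partition $\mathcal P$ into at most $D(\varepsilon)$ Borel cells $C$, each contained in a ball $B(p_C,\varepsilon)$. Fix a cell, and put $x=(H(p_C,p_0)-\varepsilon)_+$ and $J_i=\int_CL_i\,d\mu$. If $J_i>0$, then $J_{i+1}/J_i=q(X_{i+1})/p_0(X_{i+1})$, where $q$ is a mixture of members of $C$ determined by $X^i$. By convexity $H(q,p_C)\le\varepsilon$, so $H(q,p_0)\ge x$. Successive conditioning yields $E_0J_n^{1/2}\le e^{-nx^2/2}$.

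On $C$ we have $H^2(p,p_0)\le2x^2+8\varepsilon^2$. Summing over the cells,
$$E_0V_n^{1/2}\le D(\varepsilon)e^{2n\varepsilon^2}.$$
Hence $E_0\log V_n\le2\log D(\varepsilon)+4n\varepsilon^2$, and (2.1) follows from (2.2). Markov's inequality and the Borel–Cantelli lemma give $\limsup n^{-1}\log V_n\le6\varepsilon^2$ almost surely. Since $\varepsilon$ is arbitrary, the last assertion also follows from (2.2). ∎

## 3 The Net Prior

For a prior $\mu$ and a point $p_0$, let $h(\varepsilon)=-\log\mu(B(p_0,\varepsilon))$.

**Theorem 3.1** *In any compact model the following hold.*

*(a) If $\varepsilon^2h(\varepsilon)\to0$ as $\varepsilon\to0$, the posterior is consistent in probability at $p_0$.*

*(b) If $\int_0^1\varepsilon h(\varepsilon)\,d\varepsilon<\infty$, it is consistent almost surely at $p_0$.*

*(c) For every $n$,*
$$E_0Z_n\le\frac{11+4\log D(n^{-1/2})}{n}+16\int_0^{1/(2\sqrt n)}\varepsilon h(\varepsilon)\,d\varepsilon.$$

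PROOF OF THEOREM 3.1. We may assume that $h$ is finite. Put $\xi(y)=\inf\{\varepsilon>0:h(\varepsilon)\le y\}$ for $y>0$. We first show that
$$P_0\Big\{\min_{n\le N}M_n<e^{-y}/4\Big\}\le4N\xi(y)^2.\tag{3.1}$$

Take $\varepsilon>\xi(y)$. Let $q_n$ be the mixture of the densities $p^n$ under $\mu$ conditioned on $B(p_0,\varepsilon)$, and let $Q$ be the law with density $q_N$. Then $M_n\ge e^{-y}q_n/p_0^n$. So the event in (3.1) is contained in
$$E=\{q_n<p_0^n/4\text{ for some }n\le N\}.$$
Splitting $E$ according to the first such $n$ shows that $Q(E)\le P_0(E)/4$. Therefore
$$P_0(E)/4\le\big(\sqrt{P_0(E)}-\sqrt{Q(E)}\big)^2\le H^2(p_0^N,q_N)\le N\varepsilon^2.$$
Letting $\varepsilon\downarrow\xi(y)$ proves (3.1).

Under the hypothesis of (a), $y\xi(y)^2\to0$ as $y\to\infty$. Apply (3.1) with $N=n$ and $y=\beta n$ for arbitrary $\beta>0$, and use Lemma 2.1.

For (b) and (c), Fubini's theorem gives, for $0<a\le\infty$,
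$$\int_0^\infty\min\{a,\xi(y)\}^2\,dy=2\int_0^a\varepsilon h(\varepsilon)\,d\varepsilon.\tag{3.2}$$
In case (b), it follows that $\sum_k2^k\xi(\beta2^k)^2<\infty$ for every $\beta>0$. By (3.1) with $N=2^k$ and $y=\beta2^k$, almost surely $-\log M_n\le2\beta n+\log4$ for all large $n$. Lemma 2.1 again applies.

Finally, integrating (3.1) over $y$ and using (3.2) with $a=1/(2\sqrt n)$,
$$E_0(-\log M_n)\le\log4+8n\int_0^a\varepsilon h(\varepsilon)\,d\varepsilon.$$
Insert this in (2.1) with $\varepsilon=n^{-1/2}$ to obtain (c). ∎

For the net prior, at every $p_0$,
$$h(\varepsilon)\le\log(2/\varepsilon)+\log D(\varepsilon/2),\qquad0<\varepsilon<1.\tag{3.3}$$
Substituting this in Theorem 3.1 gives the following.

**Corollary 3.1** *The net prior is consistent at every point, in probability if $\varepsilon^2\log D(\varepsilon)\to0$, and almost surely if $\int_0^1\varepsilon\log D(\varepsilon)\,d\varepsilon<\infty$. Moreover,*
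$$\sup_{p_0}E_0Z_n\le\frac{15+\log n}{n}+72\int_0^{1/\sqrt n}\varepsilon\log D(\varepsilon)\,d\varepsilon.$$
*If $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$ with $0<\alpha<2$, the right side is $O(n^{-(2-\alpha)/2})$.*

## 4 Limits on Geometric Priors

Let $K$ be a compact subset of $\ell^2$, with norm $|\cdot|$. For $\eta\ge0$, a model $\{p_t:t\in K\}$ is an *$\eta$-copy* of $K$ if
$$|s-t|^2\le-2\log\rho(p_s,p_t)\le(1+\eta)|s-t|^2,\qquad s,t\in K.$$
The Gaussian sequence model $N(2t,I)$ is a $0$-copy. All $0$-copies have the same Hellinger distances, so a geometric rule gives them the same prior. In an $\eta$-copy the distances agree with these within the factor $\sqrt{1+\eta}$, and
$$c_K|s-t|\le H(p_s,p_t)\le\sqrt{1+\eta}\,|s-t|\tag{4.1}$$
for a constant $c_K>0$. In this section, balls and the function $h$ refer to $|\cdot|$.

A *tree* is a compact ultrametric space whose nonzero distances lie in $\{2^{-j}:j\ge1\}$. A *node of order $j\ge1$* is a ball of radius $2^{-j}$, labelled by $j$. We regard a tree as a subset of $\ell^2$ through the coordinates
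$$t_v=\sqrt{3/2}\;2^{-j}\,1_v(t),\qquad v\text{ a node of order }j.\tag{4.2}$$
This is an isometry, since $3\sum_{j>i}4^{-j}=4^{-i}$.

**Standing assumption.** *In Theorems 4.1 and 4.2 and Lemma 4.1, either $\eta>0$ and $K$ is any compact subset of $\ell^2$, or $\eta=0$ and $K$ is a tree.*

**Theorem 4.1** *Fix a prior $\mu$ on $K$ and a point $t_0\in K$.*

*(a) The posterior is consistent in probability at $t_0$ in every $\eta$-copy if and only if $\varepsilon^2h(\varepsilon)\to0$.*

*(b) It is consistent almost surely at $t_0$ in every $\eta$-copy if and only if $\int_0^1\varepsilon h(\varepsilon)\,d\varepsilon<\infty$.*

For rates, we say that $K$ has *exponent* $\alpha>0$ if:

1. $\log D(\varepsilon,K)=O(\varepsilon^{-\alpha})$;
2. $\liminf_{\varepsilon\to0}\varepsilon^\alpha\log D(\varepsilon,G)>0$ for every nonempty relatively open $G\subset K$;
3. for some $\Lambda\ge1$ and all small $r$, every $t\in K$ has a point $s\in K$ with $r\le|s-t|\le\Lambda r$.

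Every compact convex set with $\log D(\varepsilon,K)\asymp\varepsilon^{-\alpha}$ has exponent $\alpha$, because each $G$ contains a homothetic image of $K$. So does the tree in which each node of order $k$ splits into $2^{\lceil2^{\alpha k}\rceil}$ nodes of order $k+1$.

**Theorem 4.2** *Suppose that $K$ has exponent $\alpha\in(0,2]$.*

*(a) There is $c>0$ such that, for all large $n$ and every prior on $K$, some $\eta$-copy has a point at which $E_0Z_n\ge c\,n^{-(2-\alpha)/2}$.*

*(b) Let $\Pi_n$ be any priors on $K$, and let $u_n=o(n^{-(2-\alpha)/4})$. There are a single $\eta$-copy and a single $t_0$ such that, along a subsequence,*
$$\Pi_n\{t:H(p_t,p_{t_0})\le u_n\mid X^n\}\to0\quad\text{in }P_0\text{-probability}.$$

Both theorems rest on one construction. We add to the observations a family of rare signals. Once the $k$th signal appears, it nearly rules out every parameter farther than $2^{1-k}$ from a set $A$. This set consists of the true point and some balls that serve as decoys. The signals have so little probability that they barely affect Hellinger distances, and on a tree their effect can be cancelled exactly.

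Put $\kappa=\min(1/3,\sqrt\eta)$ if $\eta>0$, and $\kappa=1/3$ if $\eta=0$.

**Lemma 4.1** *Let $t_0\in K$ and $\delta_k\in(0,1]$ for $k\ge1$. Let $W_m=B(w_m,a_m)$ be a finite or infinite sequence of balls with $0<a_1\le1/2$, $0<a_{m+1}\le a_m/2$ and $|w_{m+1}-t_0|\le a_m$. Put $A=\{t_0\}\cup\bigcup_mW_m$. There is an $\eta$-copy of mutually absolutely continuous laws, with events $E_{n,k}$ determined by $X^n$, having the following properties when $t_0$ is true.*

*(i) $P_0(E_{n,k})=1-\exp(-\kappa^2n4^{-k})$, and events with distinct $k$ are independent.*

*(ii) Let $r,R>0$, and let $W\subset B(t_0,R)$ be one of the $W_m$. Let $U$ be a Borel set such that $\operatorname{dist}(t,A)\ge2^{1-k}$ on $B(t_0,r)\setminus U$. If a prior $\Pi$ satisfies*
$$\Pi(U)+n\delta_k^2\le e^{-6nR^2}\Pi(W),\tag{4.3}$$
*then*
$$P_0\big(E_{n,k}\cap\{\Pi(B(t_0,r)\mid X^n)>e^{-nR^2}\}\big)\le2e^{-nR^2/2}.\tag{4.4}$$

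PROOF OF LEMMA 4.1. Let $\psi(u)=\min\{1,(2-u)_+\}$, and define
$$\psi_k(t)=\psi\big(2^k\operatorname{dist}(t,A)\big),\qquad f_k(t)=\kappa2^{-k}\{\delta_k+(1-\delta_k)\psi_k(t)\}.$$
One observation consists of independent variables $Y\sim N(2g(t),I)$ and $N_k\sim\text{Poisson}(f_k(t)^2)$, $k\ge1$. The map $g:K\to\ell^2$ is chosen below and is 1-Lipschitz. These laws are mutually absolutely continuous, because $g(t)\in\ell^2$, all $f_k$ are positive, and $\sum_kf_k^2<\infty$. Multiplying the Gaussian and Poisson affinities gives
$$-2\log\rho(p_s,p_t)=|g(s)-g(t)|^2+|f(s)-f(t)|^2.\tag{4.5}$$

If $\eta>0$, take $g(t)=t$. The functions $u\mapsto2^{-k}\psi(2^ku)$ are 1-Lipschitz and vary on intervals with disjoint interiors. Hence $\sum_k|f_k(s)-f_k(t)|\le\kappa|s-t|$, and we have an $\eta$-copy.

Now let $K$ be a tree and $\eta=0$. Each $W_m$ is a node of order $j_m$, where $2^{-j_m}\le a_m<2^{1-j_m}$, and the $j_m$ increase strictly. The function $\psi_k$ is the indicator of
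$$B(t_0,2^{-k})\ \cup\bigcup_{j_m\le k}W_m\ \cup\bigcup_{j_m>k}B(w_m,2^{-k}).$$
In the last union, every ball after the first equals $B(t_0,2^{-k})$, since $|w_{m+1}-t_0|\le a_m<2^{-k}$ when $j_m>k$. Any two nodes are nested or disjoint. Thus $\psi_k=\sum_{v\in\mathcal N_k}1_v$, where $\mathcal N_k$ contains at most three nodes of each order $j\le k$ and none of higher order.

Define a matrix $T$ by
$$T_{kv}=\kappa(1-\delta_k)\sqrt{2/3}\;2^{j-k}\qquad\text{for }v\in\mathcal N_k\text{ of order }j,$$
and $T_{kv}=0$ otherwise. By (4.2), $f(s)-f(t)=T(s-t)$. The row sums of $T$ are at most $6\kappa\sqrt{2/3}$, and its column sums are at most $2\kappa\sqrt{2/3}$. Schur's test gives $\|T\|^2\le8\kappa^2<1$. With $g(t)=(I-T^*T)^{1/2}t$, the right side of (4.5) is exactly $|s-t|^2$.

In either case, let $E_{n,k}$ be the event that $N_k\ge1$ in at least one of the first $n$ observations. Since $f_k=\kappa2^{-k}$ on $A$, assertion (i) holds.

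On $B(t_0,r)\setminus U$ we have $\psi_k=0$, so $E_0\{1_{E_{n,k}}L_n(t)\}=P_t(E_{n,k})\le n\delta_k^2$. Therefore
$$E_0\Big\{1_{E_{n,k}}\int_{B(t_0,r)}L_n\,d\Pi\Big\}\le\Pi(U)+n\delta_k^2.$$
By (4.3) and Markov's inequality, the expression in braces exceeds $e^{-5nR^2}\Pi(W)$ with probability at most $e^{-nR^2}$.

For $t\in W$, the Poisson variables have the same law as under $t_0$. So
$$\log L_n(t)=2\sqrt n\,\langle\Delta_t,\zeta\rangle-2n|\Delta_t|^2,$$
where $\zeta$ is a standard Gaussian sequence and $\Delta_t=g(t)-g(t_0)$ has norm at most $R$. The average of $\log L_n$ under $\Pi(\cdot\mid W)$ is normal, with mean at least $-2nR^2$ and variance at most $4nR^2$. By Jensen's inequality, $\int_WL_n\,d\Pi\ge e^{-4nR^2}\Pi(W)$ except with probability at most $e^{-nR^2/2}$. Dividing the two estimates gives (4.4). ∎

PROOF OF THEOREM 4.1. Sufficiency follows from Theorem 3.1 and (4.1). Suppose that one of the conditions fails. If $t_0$ is outside the support of $\mu$, the posterior is inconsistent in the Gaussian model. Otherwise the numbers $h_k=h(2^{1-k})$ are finite and tend to infinity. So $t_0$ is not an atom, and the support contains a point $w$ with $0<|w-t_0|\le1$.

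Put $r=|w-t_0|/3$, $R=4r$ and $W=B(w,r)$. Apply Lemma 4.1 with this single ball and $\delta_k=e^{-h_k}$. Let
$$n_k=\lfloor h_k/(7R^2)\rfloor,\qquad U_k=B(t_0,2^{1-k}).$$
For large $k$, the geometric condition in (ii) holds with $U=U_k$, and
$$\mu(U_k)+n_k\delta_k^2\le2e^{-h_k}\le e^{-6n_kR^2}\mu(W).$$
Thus (4.4) holds for $(n_k,k)$.

If $\varepsilon^2h(\varepsilon)\not\to0$, then $\limsup n_k4^{-k}>0$, so $\limsup P_0(E_{n_k,k})>0$. By (4.4), consistency in probability fails.

If the integral diverges, then $\sum_kn_k4^{-k}=\infty$. The sum remains infinite when restricted to those $k$ with $n_k\ge k$. Among these $k$, the independent events $E_{n_k,k}$ occur infinitely often almost surely, while the bounds in (4.4) are summable. Hence $\liminf_n\mu(B(t_0,r)\mid X^n)=0$ almost surely. ∎

**Corollary 4.1** *Let $\omega$ be finite, nonnegative and nonincreasing on $(0,1]$, and consider all compact models with $\log D(\varepsilon)\le\omega(\varepsilon)$ there. A geometric rule that does not depend on $n$ can be consistent at every point of every such model*

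*(a) in probability, if and only if $\varepsilon^2\omega(\varepsilon)\to0$;*

*(b) almost surely, if and only if $\int_0^1\varepsilon\,\omega(\varepsilon)\,d\varepsilon<\infty$.*

PROOF OF COROLLARY 4.1. Corollary 3.1 gives sufficiency. For necessity, let $D_1=1$, and for $k\ge2$ let $D_k$ be the largest power of two not exceeding $\exp\omega(2^{1-k})$. Take the tree in which each node of order $k$ splits into $D_{k+1}/D_k$ nodes. By (4.1), all its $0$-copies satisfy the entropy bound, and the rule gives them a common prior $\mu$.

Descending at each step to a node of least mass produces a point $t_0$ with
$$h(2^{-k})\ge\log D_k\ge\omega(2^{1-k})-\log2,\qquad k\ge2.$$
Now apply Theorem 4.1 with $\eta=0$. ∎

For Theorem 4.2 we need to find a light ball close to a much heavier one.

**Lemma 4.2** *Let $K$ have exponent $\alpha\in(0,2]$, let $G\subset K$ be nonempty and relatively open, and let $b\ge1$. Put*
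$$\varepsilon=bn^{-1/2},\qquad r=cn^{-(2-\alpha)/4},\qquad R=10\Lambda r.$$
*For every sufficiently small $c>0$, and then for all large $n$, each prior $\Pi$ admits points $x,w\in K$ with the following properties. The balls $B(x,\varepsilon)$ and $W=B(w,2r)$ lie in $G$,*
$$5r\le|x-w|\le7\Lambda r,\qquad\Pi(B(x,3\varepsilon))\le e^{-7nR^2}\Pi(W),\tag{4.6}$$
*and either $\Pi(W)>0$ or $\Pi(B(x,2r))=0$.*

PROOF OF LEMMA 4.2. Choose a ball $B(z,2a)\subset G$. For some $\gamma>0$ and all large $n$, the ball $B(z,a)$ contains a $7\varepsilon$-dispersed set with at least $\exp(3\gamma n^{\alpha/2})$ points. Take $c$ so small that $700\Lambda^2c^2\le\gamma$, that $10\Lambda c\le a$, and that condition 3 applies to radii up to $6c$. Then
$$\theta:=\exp(-\gamma n^{\alpha/2})\le e^{-7nR^2}.$$

We have $\varepsilon=o(r)$ and $\log D(r,K)=o(n^{\alpha/2})$. So for large $n$, some ball $B(y,r)$ contains at least $\theta^{-2}$ points of the dispersed set. The $3\varepsilon$-balls around these points are disjoint and lie in $B(y,2r)$. One of them, with centre $s$ say, has mass at most $\theta^2\Pi(B(y,2r))$.

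Choose $y'$ with $6r\le|y-y'|\le6\Lambda r$. If $\Pi(B(y',2r))>\theta\,\Pi(B(y,2r))$, take $(x,w)=(s,y')$. Otherwise take $(x,w)=(y',y)$. In both cases (4.6) and the final alternative hold. The balls concerned lie within distance $a+9\Lambda r\le2a$ of $z$. ∎

PROOF OF THEOREM 4.2. We begin with (b). By (4.1), it suffices to treat balls in the norm.

Apply Lemma 4.2 repeatedly, with $b=m$ and $\Pi=\Pi_{n_m}$ at stage $m$, and attach the index $m$ to the resulting objects. Start with $G=K$. After stage $m$, replace $G$ by the open ball of radius $\varepsilon_m$ around $x_m$. Choosing $c_m$ small and then $n_m$ large, we can arrange that:

- $n_m$ increases, $r_1\le1/4$, and both $r_m$ and $\varepsilon_m$ at least halve at each stage;
- $r_m\ge\max(u_{n_m},2\varepsilon_m)$ and $n_mR_m^2\ge m$.

Let $t_0$ be the common point of the nested balls $B(x_m,\varepsilon_m)$. The balls $W_m$ satisfy the hypotheses of Lemma 4.1, since $|w_{m+1}-t_0|\le2\varepsilon_m\le2r_m$. Define distinct integers $k_m$ by $2^{-k_m}\le\varepsilon_m<2^{1-k_m}$. When $\Pi_{n_m}(W_m)>0$, choose $\delta_{k_m}$ so that
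$$n_m\delta_{k_m}^2\le e^{-7n_mR_m^2}\,\Pi_{n_m}(W_m).$$
Set all other $\delta_k$ equal to one, and take the copy given by Lemma 4.1.

Fix $m$. If $\Pi_{n_m}(W_m)=0$, then $B(t_0,r_m)$ has prior and posterior mass zero. Otherwise we apply (ii) with $U=B(x_m,3\varepsilon_m)$. By (4.6), $W_m\subset B(t_0,R_m)$, and each $W_l$ with $l\le m$ is at distance at least $r_l\ge2\varepsilon_m$ from $B(t_0,r_m)$. The rest of $A$ lies in $B(x_m,\varepsilon_m)$. Thus $\operatorname{dist}(t,A)\ge2\varepsilon_m\ge2^{1-k_m}$ on $B(t_0,r_m)\setminus U$. Condition (4.3) follows from (4.6), the choice of $\delta_{k_m}$, and $n_mR_m^2\ge1$.

Since $n_m4^{-k_m}\ge m^2/4$, we conclude in both cases that
$$P_0\big\{\Pi_{n_m}(B(t_0,r_m)\mid X^{n_m})\le e^{-n_mR_m^2}\big\}\ge1-e^{-\kappa^2m^2/4}-2e^{-n_mR_m^2/2}.\tag{4.7}$$
The right side tends to one, which proves (b).

For (a), carry out the first stage only, with a fixed small $c_1$, with $t_0=x_1$, and with any large $n$ as $n_1$. The right side of (4.7) is then $1-e^{-\kappa^2/4}-o(1)$, uniformly in the prior. By (4.1), the posterior risk is at least a constant multiple of $r_1^2=c_1^2n^{-(2-\alpha)/2}$. ∎

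**Remark 4.1** Let $0<\alpha<2$. Corollary 3.1 and Theorem 4.2(a), applied to a tree, show that the smallest worst-case posterior risk of a geometric rule has exact order $n^{-(2-\alpha)/2}$. Here the worst case is over models with $\log D(\varepsilon)\le C\varepsilon^{-\alpha}$, for a sufficiently large fixed $C$.

The loss comes from having to use one prior for all copies. In the Gaussian copy, the Kullback–Leibler divergence is $2|s-t|^2$, so $E_0(-\log M_n)\le h(\varepsilon)+2n\varepsilon^2$. By (2.1), the net prior has rate $n^{-1/(2+\alpha)}$ there. In another model with identical distances, the same prior does strictly worse.

## 5 A Spectral Prior

The proof for trees used the fact that their geometry leaves room to conceal the signals. Other geometries do not, and a prior can exploit this.

For a prior $\mu$ with weights $w_1,\dots,w_m$ at $p_1,\dots,p_m$, consider the matrix
$$\Big(\sqrt{w_iw_j}\;\rho(p_i,p_j)^n\Big)_{i,j\le m}.$$
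Its eigenvalues $\sigma_i$ are nonnegative and sum to one. Put
$$S_n(\mu)=-\sum_i\sigma_i\log\sigma_i,\qquad S_n=\sup_\mu S_n(\mu),$$
where the supremum is over finitely supported priors.

Let $\mu_{n,k}$ maximize $S_n(\mu)$ among the priors on a $2^{-k}$-net. Let $\pi_n$ be any weak limit point of $\mu_{n,k}$ as $k\to\infty$. The *spectral prior* is
$$\pi=\sum_{j\ge1}2^{-j}\pi_{2^j}.$$
It is geometric, is supported by the model, and does not depend on the sample size.

**Theorem 5.1** *In any compact model, let $N$ be the smallest of $2,4,8,\dots$ with $N\ge n$. Under the spectral prior, for every $\varepsilon>0$,*
$$\sup_{p_0}E_0Z_n\le8\varepsilon^2+\frac2n\{2\log D(\varepsilon)+S_N+\log N\}.$$

The *Kolmogorov width* $d_N(F)$ of a subset $F$ of a Hilbert space is the infimum of $\sup_{f\in F}\operatorname{dist}(f,V)$ over subspaces $V$ of dimension at most $N$.

**Theorem 5.2** *The spectral prior has the following properties.*

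*(a) If $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$ with $0<\alpha<2$, then $\sup_{p_0}E_0Z_n=O(n^{-(2-\alpha)/2})$.*

*(b) Let $\alpha>0$. Suppose that $d_N(\{\sqrt p:p\in\mathcal P\})=O(N^{-1/\alpha})$, or that $\mathcal P$ is a $0$-copy of a set $K$ with $d_N(K)=O(N^{-1/\alpha})$. Then*
$$\sup_{p_0}E_0Z_n=O(n^{-2/(2+\alpha)}).$$

PROOF OF THEOREM 5.1. Fix $n$, and let $\Phi_p=\sqrt{p^n}\in L^2(\nu^n)$. For any prior $\mu$, the operator
$$\Sigma_\mu=\int\Phi_p\otimes\Phi_p\,\mu(dp)$$
is positive with trace one. For finitely supported $\mu$, its nonzero eigenvalues are those of the matrix above. Define
$$\Xi(p,\mu)=-\langle\Phi_p,(\log\Sigma_\mu)\Phi_p\rangle=\int_0^\infty\Big\{\langle\Phi_p,(\Sigma_\mu+\lambda)^{-1}\Phi_p\rangle-\frac1{1+\lambda}\Big\}d\lambda.\tag{5.1}$$
The integrand is nonnegative, and it is jointly continuous in $p$ and $\mu$ for the weak topology on priors. By Fatou's lemma, $\Xi$ is lower semicontinuous. We shall use the identity
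$$\langle\Phi,(\Sigma+\lambda)^{-1}\Phi\rangle=\sup_u\{2\langle u,\Phi\rangle-\langle u,\Sigma u\rangle-\lambda\|u\|^2\}.\tag{5.2}$$

First we show that, for every prior,
$$E_0(-\log M_n)\le\Xi(p_0,\mu).\tag{5.3}$$
On $\{p_0^n>0\}$ put $w=(M_n+\lambda)^{-1}$, and let $u=w\Phi_{p_0}$ there and $u=0$ elsewhere. By the Cauchy–Schwarz inequality,
$$\langle u,\Phi_p\rangle^2\le\int_{\{p_0^n>0\}}w^2p^n\,d\nu^n.$$
Integrating over $p$ gives $\langle u,\Sigma_\mu u\rangle\le E_0(w^2M_n)$. By (5.2),
$$\langle\Phi_{p_0},(\Sigma_\mu+\lambda)^{-1}\Phi_{p_0}\rangle\ge E_0\{2w-w^2(M_n+\lambda)\}=E_0(M_n+\lambda)^{-1}.$$
Subtract $(1+\lambda)^{-1}$ and integrate over $\lambda$. The interchange of integrals is justified because $E_0(\log M_n)_+\le1$. This proves (5.3).

Next, for finitely supported $\mu$ and any prior $\mu'$, we have Klein's inequality
$$S_n(\mu)\le\int\Xi(p,\mu')\,\mu(dp),\tag{5.4}$$
with equality when $\mu'=\mu$. Indeed, let $e_i$ be orthonormal eigenvectors of $\Sigma_\mu$ for its nonzero eigenvalues $\sigma_i$. By Jensen's inequality, the right side is at least $-\sum_i\sigma_i\log\langle e_i,\Sigma_{\mu'}e_i\rangle$. This is at least $S_n(\mu)$, since $\sum_i\langle e_i,\Sigma_{\mu'}e_i\rangle\le1$.

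Now take $\mu=\mu_{n,k}$, a point $p$ of the corresponding net, and $\mu'=(1-\theta)\mu+\theta\delta_p$ with $0<\theta<1$. By maximality and (5.4),
$$S_n(\mu)\ge S_n(\mu')\ge(1-\theta)S_n(\mu)+\theta\,\Xi(p,\mu').$$
So $\Xi(p,\mu')\le S_n$. Let $\theta\to0$. Then let $k\to\infty$ along the subsequence defining $\pi_n$, with net points converging to $p_0$. Lower semicontinuity gives
$$\Xi(p_0,\pi_n)\le S_n\qquad\text{for every }p_0\in\mathcal P.\tag{5.5}$$

Under the prior $\pi$, the sequence $M_n$ is a supermartingale, so $E_0(-\log M_n)$ is nondecreasing in $n$. Since $\pi\ge\pi_N/N$, inequalities (5.3) and (5.5) at sample size $N$ give $E_0(-\log M_n)\le S_N+\log N$. The theorem follows from (2.1). ∎

PROOF OF THEOREM 5.2. (a) By (5.4), $S_n\le\sup_p\Xi(p,\mu^*)$, where $\mu^*$ is the net prior. Fix $p$, and write $\Phi=\Phi_p$ and $\Sigma=\Sigma_{\mu^*}$. By (3.3), $h(\varepsilon)\le C\varepsilon^{-\alpha}$ for all $\varepsilon>0$, uniformly in $p$.

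Let $\bar\Phi$ be the average of $\Phi_q$ under $\mu^*$ conditioned on $B(p,\varepsilon)$. Then
$$\|\Phi-\bar\Phi\|^2\le n\varepsilon^2,\qquad\langle u,\Sigma u\rangle\ge e^{-h(\varepsilon)}\langle u,\bar\Phi\rangle^2.$$
Writing $\Phi=\bar\Phi+(\Phi-\bar\Phi)$ in (5.2), we obtain
$$\lambda\langle\Phi,(\Sigma+\lambda)^{-1}\Phi\rangle\le\min\{1,\ n\varepsilon^2+\lambda e^{h(\varepsilon)}\}.$$
Use $-\log\sigma\le\int_0^1(\sigma+\lambda)^{-1}d\lambda$, substitute $\lambda=e^{-y}$, and choose $\varepsilon=(2C/y)^{1/\alpha}$. This gives
$$\Xi(p,\mu^*)\le\int_0^\infty\big[\min\{1,n(2C/y)^{2/\alpha}\}+e^{-y/2}\big]\,dy=O(n^{\alpha/2}).$$
Apply Theorem 5.1 with $\varepsilon=n^{-1/2}$.

(b) Consider the first hypothesis. Let $\mu$ be finitely supported. Let $c_1\ge c_2\ge\cdots$ be the nonzero eigenvalues of $\int\sqrt p\otimes\sqrt p\,\mu(dp)$, with orthonormal eigenvectors $e_j$. The sum $\sum_{j>N}c_j$ is the least mean squared distance of $\sqrt p$ from an $N$-dimensional subspace, so it is at most $d_N^2$. Hence
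$$c_j\le Cj^{-\beta},\qquad\beta=1+2/\alpha,$$
with $C$ independent of $\mu$.

Write $\sqrt p=\sum_ja_je_j$ for $p$ in the support of $\mu$. The normalized symmetric tensor products of the $e_j$ are orthonormal. They are indexed by vectors $\mathbf k=(k_j)$ of nonnegative integers with sum $n$, and the coordinates of $\Phi_p$ are
$$\Big(\frac{n!}{\prod_jk_j!}\Big)^{1/2}\prod_ja_j^{k_j}.$$
The diagonal of $\Sigma_\mu$ in this basis is therefore a mixture of multinomial laws, under which $k_j$ has mean $nc_j$.

The diagonal is the image of the eigenvalue vector under a doubly stochastic matrix. So $S_n(\mu)$ is at most the Shannon entropy of $\mathbf k$, which is at most the sum of the entropies of the $k_j$. Among laws on the nonnegative integers with mean $x$, the geometric law has the largest entropy, namely
$$\varphi(x)=(1+x)\log(1+x)-x\log x.$$
As $\varphi$ is increasing and $\beta>1$,
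$$S_n(\mu)\le\sum_{j\ge1}\varphi(Cnj^{-\beta})\le(Cn)^{1/\beta}\int_0^\infty\varphi(u^{-\beta})\,du=O(n^{\alpha/(2+\alpha)}).\tag{5.6}$$

For a $0$-copy of $K$, use instead the eigenvalues and eigenvectors of $\int t\otimes t\,\mu(dt)$, and write $t=\sum_ja_je_j$. The vectors with coordinates
$$e^{-n|t|^2/2}\prod_j\frac{(\sqrt n\,a_j)^{k_j}}{\sqrt{k_j!}},\qquad k_j\ge0,$$
have inner products $e^{-n|s-t|^2/2}=\rho(p_s,p_t)^n$. They may therefore replace the $\Phi_{p_t}$ in computing $S_n(\mu)$. Their squared coordinates are products of Poisson probabilities, and again $k_j$ has mean $nc_j$. So (5.6) holds in this case too.

Finally, by the inequality of Carl (1981), a bounded subset of a Hilbert space with widths $O(N^{-1/\alpha})$ has logarithmic packing numbers $O(\varepsilon^{-\alpha})$. Thus $\log D(\varepsilon)=O(\varepsilon^{-\alpha})$ under either hypothesis. Apply Theorem 5.1 with $\varepsilon=n^{-1/(2+\alpha)}$. ∎

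**Remark 5.1** Let $\mathcal P$ consist of the densities on $[0,1]^d$ whose square roots lie in a closed ball of the Sobolev space $W^{s,2}$, $s>0$. The widths are $O(N^{-s/d})$. So the spectral prior has the usual rate $n^{-s/(2s+d)}$, uniformly and without a logarithmic factor. The densities may vanish or be unbounded. When $s<d/2$ and the ball is large enough, the class has no integrable envelope, and its bracketing numbers are infinite.

The theorem also covers the Hölder class of densities $g^2$ in Ghosal, Ghosh and Ramamoorthi (1997), restricted to $g\ge0$.

**Remark 5.2** Consider the ellipsoid $K=\{t:\sum_jj^{2/\alpha}t_j^2\le1\}$. It has exponent $\alpha$ and widths $O(N^{-1/\alpha})$. By Theorem 5.2, one prior has rate $n^{-1/(2+\alpha)}$ in all its $0$-copies, for every $\alpha>0$.

Now fix any $\eta>0$. If $\alpha\le2$, Theorem 4.2 shows that no prior guarantees a rate faster than $n^{-(2-\alpha)/4}$ over the $\eta$-copies.

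If $\alpha>2$, every fixed prior is inconsistent at some point of some $\eta$-copy. To see this, note that each nonempty relatively open set contains at least $\exp(\varepsilon^{-2})$ disjoint $\varepsilon$-balls when $\varepsilon$ is small. Choose one of least mass, and repeat inside the concentric open ball of half the radius. The limit point has $\limsup\varepsilon^2h(\varepsilon)\ge1/4$, and Theorem 4.1 applies.

Thus the standing assumption of Section 4 cannot be dropped. For ellipsoids, the optimal rate can be guaranteed from exact Hellinger distances, but not from distances known only within a fixed relative error, however small.
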